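\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[An exact de Finetti theorem for random bosonic states]{An exact de Finetti theorem and entanglement thresholds for random states of many bosons}
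\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study random states of $r\to\infty$ bosons in a fixed number $N\ge2$ of modes, induced by an environment of dimension $M$. For every $M$ we find, up to a factor depending only on $N$, the largest number of particles whose marginal is exactly separable. For a random pure symmetric state of $r$ qubits it is of order $\sqrt{r(\log\log r)^3/\log r}$. The whole state has a sharp separability threshold at $M$ of order $4^rr^{N-5/2}$, whereas all its partial transposes become positive already at $M\sim\frac2\pi(2N-3)4^r(\log r)/r$. Bound entanglement is therefore typical between these two values, even for qubits.
\end{abstract}

\maketitle

{\bf Keywords:} random bosonic states, de Finetti theorem, bound entanglement, nonnegative polynomials

\tableofcontents

\section{Introduction}

A system of $r$ bosons with $N$ modes is described by a density matrix on the symmetric subspace of $(\C^N)^{\otimes r}$. There is no simple test for the entanglement of such a matrix, so it is natural to ask what happens for \emph{typical} states. The usual model takes a random pure state of the system and an environment of dimension $M$, and discards the environment. For two distinguishable particles and large $N$, the resulting state acquires a positive partial transpose (PPT) at $M\sim4N^2$ \cite{A}. Aubrun, Szarek and Ye \cite{ASY} showed that it becomes separable only at $M=N^{3+o(1)}$.

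Dartois, Nechita and Tanasa \cite{DNT} introduced the symmetric version of this model, the \emph{bosonic induced ensemble}, and computed the limiting spectrum of the partial transpose for $r=2$ and $N\to\infty$. They proposed to look for a de Finetti theorem in the opposite regime: when $N$ is fixed and $r$ is large, which marginals of a random bosonic state are separable? The finite de Finetti theorem \cite{CKMR} places the $k$-particle marginal of any bosonic state within trace distance $O(Nk/r)$ of a separable state; see \cite{ZB} for recent optimal bounds under PPT constraints. Such worst-case results do not give exact separability. For instance, the two-particle marginal of the W state is entangled for every $r$.

We answer this question for every size of the environment. Let $k_*$ be the largest $k$ for which the $k$-particle marginal is separable. Here is an informal summary of Theorems \ref{thm:main} and \ref{thm:whole}.

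\begin{theorem}
Fix $N\ge2$ and let $r\to\infty$. With probability tending to one:
\begin{itemize}
\item for a random pure state ($M=1$), $k_*$ is of order $\sqrt r\,\big((\log\log r)^{2N-1}/\log r\big)^{1/(2N-2)}$;
\item for $M\ge\log r$, $k_*$ is of order $\min\{r,\sqrt{r\log(2M/\log r)}\}$;
\item the whole state becomes PPT across all bipartitions at $M\sim\frac2\pi(2N-3)4^r(\log r)/r$;
\item the whole state becomes separable at a sharp threshold of order $4^rr^{N-5/2}$.
\end{itemize}
\end{theorem}

We also compare the two thresholds for the marginals. They have different orders once $k\gg\sqrt r(\log r)^{1/(2N-3)}$, and a phase of typical bound entanglement then appears (Corollary \ref{cor:bound}).

The closest earlier work is the numerical study of Louvet, Damanet and Bastin \cite{LDB}, for up to nine qubits. They observed that symmetric PPT entangled states, first constructed in \cite{TG}, occur with high probability in a range of $M$. For marginals of pure states they fitted a quadratic relation between $r$ and $k$ at the onset of separability. Our results prove the first observation for large $r$, and confirm the exponent in the second, with a logarithmic correction. On the rigorous side, the ball of separable states found in \cite{BGB} gives typical separability for qubits when $M$ exceeds a multiple of $4^rr^{3/2}$. The true order is $4^rr^{-1/2}$. To our knowledge, neither threshold had been determined before.

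We do not use the moment method. A marginal is encoded by its $P$-function \cite{GBB}, a random polynomial on projective space. It is separable when this polynomial pairs nonnegatively with all nonnegative polynomials of degree $k$, and PPT when it does so with squares. For $k\gg\sqrt r$, almost all the variance of the $P$-function sits in harmonics of degree close to $k$, where a polynomial of unit $L^1$ norm has little weight. We combine this fact with a multiscale argument to obtain the separability threshold with no logarithmic loss. For $k\ll\sqrt r$ the mechanism is different: entanglement comes from rare holes in the Husimi function.

Section \ref{sec:prelim} translates entanglement into the language of polynomials, and Section \ref{sec:results} states the results. Sections \ref{sec:harm} and \ref{sec:gauss} collect analytic and probabilistic estimates. Large marginals are treated in Sections \ref{sec:sep} and \ref{sec:ppt}, small marginals in Section \ref{sec:small}, and the whole state in Section \ref{sec:whole}. The de Finetti theorem is deduced in Section \ref{sec:proof}, and Section \ref{sec:concl} lists what remains open.

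\section{Bosonic states, entanglement, polynomials}\label{sec:prelim}

Throughout, $N\ge2$ is fixed and $r$ is large. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $N$. We write \emph{w.h.p.} for ``with probability tending to one as $r\to\infty$'', and set
\[
n=2N-2,\qquad \alpha=N-2,\qquad \gamma=N-\tfrac32 .
\]
The symmetric subspace $\Sym_r\subset(\C^N)^{\otimes r}$ has dimension $D=\binom{r+N-1}{r}\asymp r^{n/2}$, and $x^r$ stands for $x^{\otimes r}$. Inner products are antilinear in the first variable. For operators, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ are the trace, Hilbert--Schmidt and operator norms.

A state on $\Sym_k$ is \emph{separable} exactly when it is a mixture of states $\proj{x^k}$, since the product vectors in any decomposition lie in its range. It is \emph{PPT across the cut $(a,b)$}, where $a+b=k$, if it stays positive when $b$ of the factors are transposed. We call it \emph{PPT} if this holds for every cut. A cut is \emph{balanced} if $|a-b|\le1$.

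Let $X$ be the space of unit vectors of $\C^N$ modulo phases, with its invariant probability measure; $|F|$ is the measure of a set $F$. We use the distance $\theta\in[0,\pi]$ given by $|\ip xy|=\cos(\theta(x,y)/2)$. Balls satisfy $|B(x,\delta)|\asymp\delta^n$ for $\delta\le\pi$.

Let $\cE_{a,b}$ be the space of functions $f(x)=F(x,\bar x)$ on the unit sphere, where $F$ is a bihomogeneous polynomial of bidegree $(a,b)$. The polynomial $F$ is unique, and we put $f(x,y)=F(x,\bar y)$. We use the classical theory of complex spherical harmonics \cite{F}. There is an orthogonal decomposition $\cE_{a,b}=\bigoplus_{j=0}^{\min(a,b)}\cH_{a-j,b-j}$ into inequivalent irreducible representations of $U(N)$, with
\[
d_{a,b}:=\dim\cH_{a,b}=\frac{a+b+\alpha+1}{\alpha+1}\binom{a+\alpha}a\binom{b+\alpha}b .
\]
Put $\kappa_i^{a,b}=\binom ai\binom bi/\binom{i+\alpha}i$. In polarized form, the addition formula for an orthonormal basis $(h_m)$ of $\cH_{a,b}$ is
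\begin{equation}\label{eq:add}
\sum_m h_m(x,y)\overline{h_m(x',y')}=d_{a,b}\sum_i\kappa_i^{a,b}\big(\ip{x'}x\ip y{y'}-\ip yx\ip{x'}{y'}\big)^i\ip{x'}x^{a-i}\ip y{y'}^{b-i}.
\end{equation}

The spaces $\cE_k=\cE_{k,k}$ and $\cH_L=\cH_{L,L}$ consist of functions on $X$. We have $\dim\cE_k\asymp k^n$ and $d_L:=d_{L,L}\asymp(1+L)^{2\gamma}$. The component of a function $q$ in $\cH_L$ is written $q_L$. The reproducing kernel of $\cH_L$ is $d_L\phi_L(\cos\theta)$, where $\phi_L=P_L^{(\alpha,0)}/\binom{L+\alpha}L$ is a normalized Jacobi polynomial, bounded by $1$ on $[-1,1]$.

By the Funk--Hecke formula, the Berezin transform $\cB q(x)=D\int|\ip xy|^{2r}q(y)\,dy$ acts on $\cH_L$, for $L\le r$, as multiplication by $1/\beta_L$, where
\[
\beta_L=\prod_{i=1}^L\frac{r+N-1+i}{r+1-i}=\binom{r+L+N-1}{L}\Big/\binom rL .
\]
For $q\in\cE_r$ define $\tilde q=\sum_L\beta_Lq_L$ and $T_q=\int\tilde q(y)\proj{y^r}\,dy$. Then $T_q$ is the unique operator on $\Sym_r$ with $\ip{x^r}{T_qx^r}=q(x)/D$, and
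\begin{equation}\label{eq:T}
\Tr T_q=\int q,\qquad \|T_q\|_2^2=\frac1D\sum_L\beta_L\|q_L\|_2^2 .
\end{equation}
The following duality is well known; compare \cite{DPS,BBG}.

\begin{lemma}\label{lem:dual}
Let $\rho$ be a state on $\Sym_r$ with $k$-particle marginal $\rho_k$. Then $\rho_k$ is separable if and only if $\Tr(\rho T_q)\ge0$ for all nonnegative $q\in\cE_k$. It is PPT across $(a,b)$ if and only if $\Tr(\rho T_{|f|^2})\ge0$ for all $f\in\cE_{a,b}$.
\end{lemma}
\begin{proof}
Write $q(x)=\ip{x^k}{Qx^k}$. The compression of $Q\otimes I$ to $\Sym_r$ equals $DT_q$, so $\Tr(\rho_kQ)=D\Tr(\rho T_q)$. The first claim is now the separation theorem for convex cones. For the second, take $Q$ to be the partial transpose of $\proj\psi$. Then $q=|f|^2$ with $f(x)=\ip\psi{x^a\otimes\bar x^b}$, and every $f\in\cE_{a,b}$ has this form.
\end{proof}

\section{The bosonic induced ensemble --- statement of main results}\label{sec:results}

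Let $G$ be a $D\times M$ matrix whose columns $g_1,\dots,g_M$ are independent standard complex Gaussian vectors of $\Sym_r$, and let $W=GG^*$. The bosonic induced ensemble of \cite{DNT} is the law of $\rho=W/\Tr W$. For $M=1$ this is a uniformly random pure state. The integers $M$ and $k$ may depend on $r$ in any way.

Marginals of separable states are separable. Hence there is a random integer $k_*\in[1,r]$ such that $\rho_k$ is separable precisely for $k\le k_*$.

\begin{theorem}[Exact de Finetti theorem]\label{thm:main}
Fix $N\ge2$, let $M\ge1$ be arbitrary and put $\mu=M/\log r$. Then w.h.p.
\[
k_*\asymp\begin{cases}\sqrt r\,\big(\mu\log^{2N-1}(2/\mu)\big)^{1/(2N-2)}&\text{if }\mu\le1,\\[2pt] \min\big\{r,\sqrt{r\log(2\mu)}\big\}&\text{if }\mu\ge1.\end{cases}
\]
If $\log M/\log\log r\to\infty$ and $\log M=o(r)$, then $k_*/\sqrt{r\log M}\to1$ in probability. If $(\log M)/r\to h\in(0,\log4)$, then $k_*/r$ tends in probability to the solution $x\in(0,1)$ of $(1+x)\log(1+x)+(1-x)\log(1-x)=h$.
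\end{theorem}

This follows from threshold theorems for each $k$. They involve the quantities
\[
s=\frac{k^2}r,\qquad w=\frac{\beta_k}{\sqrt s},\qquad v=\frac1D\sum_{L\le k}\beta_Ld_L .
\]
Lemma \ref{lem:beta} shows that $v\asymp\beta_ks^{N-2}=ws^\gamma$ when $s\ge1$.

\begin{theorem}[Large marginals]\label{thm:large}
There are $s_0\ge1$ and $c,C>0$, depending only on $N$, such that for $\sqrt{s_0r}\le k\le r$ the marginal $\rho_k$ is w.h.p.
\begin{enumerate}
\item separable if $M\ge C(v+w\log r)$;
\item entangled if $M\le c(v+w\log r)$;
\item PPT if $M\ge Cw\log r$;
\item not PPT across a balanced cut if $M\le cw\log r$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:bound}
If $k/\big(\sqrt r(\log r)^{1/(2N-3)}\big)\to\infty$, then $v/(w\log r)\to\infty$, and $\rho_k$ is w.h.p.\ both PPT and entangled for $Cw\log r\le M\le cv$.
\end{corollary}

\begin{theorem}[Small marginals]\label{thm:small}
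There are $s_1\in(0,1)$ and $c,C>0$, depending only on $N$, with the following property. Suppose $1/\log r\le s\le s_1$ and put
\[
M_0=\frac{s^{N-1}\log r}{\log^{2N-1}(1/s)} .
\]
Then $\rho_k$ is w.h.p.\ separable if $M\ge CM_0$, and w.h.p.\ not PPT if $M\le cM_0$.
\end{theorem}

\begin{theorem}[The whole state]\label{thm:whole}
Fix $N\ge2$ and let
\[
M_{\rm PPT}=(2N-3)\binom r{\lfloor r/2\rfloor}^2\log r\sim\frac{2(2N-3)}\pi\,\frac{4^r\log r}r .
\]
There is a sequence $M_{\rm sep}\asymp4^rr^{N-5/2}$ such that, for every fixed $\epsilon>0$, the state $\rho$ is w.h.p.
\begin{enumerate}
\item separable if $M\ge(1+\epsilon)M_{\rm sep}$, and entangled if $M\le(1-\epsilon)M_{\rm sep}$;
\item PPT if $M\ge(1+\epsilon)M_{\rm PPT}$, and not PPT if $M\le(1-\epsilon)M_{\rm PPT}$.
\end{enumerate}
\end{theorem}

We now fix the notation for the proofs. Given $k$ and any integrable function $q$, we let $T_q$ denote the operator attached to the projection $q_0+\dots+q_k$. Let $\Delta_x$ be the operator attached to the reproducing kernel of $\cE_k$ at $x$, so that $T_q=\int q(x)\Delta_x\,dx$ and $\|\Delta_x\|_2^2=v$. The real random polynomial $\xi(x)=\Tr((W-MI)\Delta_x)$ lies in $\cE_k$, has a $U(N)$-invariant law, and satisfies
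\begin{equation}\label{eq:xi}
\Tr(WT_q)=M\int q+\ip\xi q,\qquad \E|\ip\xi q|^2=M\|T_q\|_2^2,\qquad \E\,\xi(x)^2=Mv .
\end{equation}
Here we used that $\E|\Tr((W-MI)T)|^2=M\|T\|_2^2$ for every operator $T$. Up to normalization, $M+\xi$ is the $P$-function of $\rho_k$.

\section{Harmonic estimates near the top degree}\label{sec:harm}

In this section $\sqrt r\le k\le r$.

\begin{lemma}\label{lem:beta}
We have $e^{s/2}\le\beta_k\le e^{Cs}$ and
\begin{equation}\label{eq:beta}
\beta_L\le\beta_ke^{-(k-L)k/(2r)}\quad(L\le k),\qquad v\asymp\frac{\beta_kk^{2\gamma}}{D}\cdot\frac rk\asymp ws^\gamma .
\end{equation}
\end{lemma}
\begin{proof}
The numbers $\log(\beta_L/\beta_{L-1})$ are at least $L/r$, and they are $\lesssim L/r$ for $L\le r/2$. Together with $\beta_r\le e^{Cr}$, this gives the bounds on $\beta_k$ and $\beta_L$, and hence the upper bound on $v$. For the lower bound on $v$, keep the terms with $k-L\le r/(2k)$ if $k\le r/2$, and the last term otherwise.
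\end{proof}

\noindent{\bf Polynomials of bounded mass.} The next lemma says that the highest harmonics of a polynomial are small compared with its $L^1$ norm.

\begin{lemma}\label{lem:edge}
If $K\ge1$, $q\in\cE_K$ and $L\le K$, then $\|q_L\|_2^2\lesssim d_L\big(\frac{K-L+1}K\big)^\gamma\|q\|_1^2$. Consequently,
\begin{equation}\label{eq:edge}
\|T_q\|_2^2\lesssim v\,(m/k)^\gamma\|q\|_1^2\qquad\text{for }q\in\cE_{k+m},\ m\ge r/k .
\end{equation}
\end{lemma}
\begin{proof}
Let $\|q\|_1=1$, and let $\nu$ be the image of the measure $q(x)\overline{q(y)}\,dx\,dy$ under the map $\cos\theta(x,y)$. Its total variation is at most $1$, and $\int\phi_L\,d\nu=\|q_L\|_2^2/d_L$. This settles the case $L<K/2$.

Since $\nu$ annihilates $\phi_L$ for $L>K$, we have $d\nu=u(t)\,dt$, where $u$ is $(1-t)^\alpha$ times a polynomial of degree at most $K$. For $0\le j\le\alpha$ put $c_L^j=\int_{-1}^1uP_L^{(j,0)}dt$. These numbers vanish for $L>K+\alpha$. We claim that
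\begin{equation}\label{eq:cLj}
|c_L^j|\lesssim K^{-1/2}(K+\alpha-L+1)^{j+1/2}\qquad(K/2\le L\le K+\alpha).
\end{equation}
The Fourier sine series of the Legendre polynomial on $(0,\pi)$ is $P_L(\cos\theta)=\sum_{i\ge0}h_{L,i}\sin((L+2i+1)\theta)$, with $0\le h_{L,i}\lesssim((L+1)(i+1))^{-1/2}$ \cite[\S4.9]{Sz}. The function $u(\cos\theta)\sin\theta$ is a sine polynomial of degree at most $K+\alpha+1$, with norm at most $1$ in $L^1(0,\pi)$. Only the terms with $2i\le K+\alpha-L$ contribute to $c_L^0$, which proves \eqref{eq:cLj} for $j=0$.

For $j\ge1$, the contiguous relation $LP_{L-1}^{(j,0)}=(L+j)P_L^{(j,0)}-(2L+j)P_L^{(j-1,0)}$ gives
\[
|c_{L-1}^j|\le(1+j/L)|c_L^j|+(2+j/L)|c_L^{j-1}| .
\]
The product of the factors $1+j/L$ over $K/2\le L\le K+\alpha+1$ is bounded. Hence $|c_L^j|\lesssim\sum_{L'>L}|c_{L'}^{j-1}|$, and \eqref{eq:cLj} follows by induction on $j$. Taking $j=\alpha$ and dividing by $\binom{L+\alpha}L\asymp K^\alpha$ proves the first assertion.

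Finally, \eqref{eq:T} and \eqref{eq:beta} give
\[
\|T_q\|_2^2\lesssim\frac{\beta_kk^{2\gamma}}D\sum_{i\ge0}e^{-ik/(2r)}\Big(\frac{i+m+1}k\Big)^\gamma\lesssim v\,(m/k)^\gamma.\qedhere
\]
\end{proof}

\noindent{\bf Products.} For the partial transpose we need to estimate $T_q$ when $q$ is a product. We do so by evaluating at a complex point, in the manner of Gutzmer's formula.

\begin{lemma}\label{lem:prod}
Let $a+b=k$.
\begin{enumerate}
\item If $f\in\cE_{a,b}$ is a unit vector and $(e_i)$ is an orthonormal basis of $\cE_{a,b}$, then $\sum_i\|T_{f\bar e_i}\|_2^2\lesssim w$.
\item If the cut is balanced and $s\ge C$, there is a unit vector $f\in\cE_{a,b}$ with $\|T_{|f|^2}\|_2^2\gtrsim w$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\tau>0$ put $t=\tanh\tau$, $x_\pm=(\cosh\frac\tau2,\pm\sinh\frac\tau2,0,\dots,0)$ and $\Lambda f=f(x_+,x_-)$. The functional $\Lambda$ is multiplicative. It is compatible with the inclusions $\cE_{a-1,b-1}\subset\cE_{a,b}$ because $\ip{x_-}{x_+}=1$. By \eqref{eq:add}, for any $a',b'$ its squared norm on $\cH_{a',b'}$ is $d_{a',b'}\Phi_{a',b'}$, where
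\[
\Phi_{a',b'}=(\cosh\tau)^{a'+b'}\sum_i\kappa_i^{a',b'}t^{2i}.
\]
If $f$ has harmonic components $f_{a',b'}$, the Schur orthogonality relations give
\begin{equation}\label{eq:gutz}
\int_{U(N)}|\Lambda(f\circ U)|^2\,dU=\sum\Phi_{a',b'}\|f_{a',b'}\|_2^2 .
\end{equation}

Set $\Phi(m)=e^{m\tau}(1+mt)^{-\gamma}$. We claim that $\Phi_{a',b'}\lesssim\Phi(a'+b')$, and that the reverse bound holds when $|a'-b'|\le1$. Indeed, $\Phi_{L,L}=e^{2L\tau}\sum_i\pi_i^2/\binom{i+\alpha}i$, where $\pi$ is the binomial law with parameters $L$ and $t/(1+t)\le\frac12$. We have $\max\pi_i\lesssim(1+Lt)^{-1/2}$ and $\sum_i\pi_i/\binom{i+\alpha}i\lesssim(1+Lt)^{-\alpha}$. Moreover, three quarters of the mass of $\pi$ lie on $O(\sqrt{1+Lt})$ integers of size $O(1+Lt)$. Thus $\Phi_{L,L}\asymp\Phi(2L)$. The claim follows because $\kappa_i^{a',b'}$ increases in $a'$ and $b'$, and for fixed $a'+b'$ is largest in the balanced case.

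Since $t\le\tau$, we also have
\begin{equation}\label{eq:Phi}
\Phi(m-j)\le\Phi(m)e^{-j\tau}(1+jt)^\gamma\lesssim\Phi(m)e^{-3j\tau/4}\qquad(0\le j\le m).
\end{equation}
Therefore the squared norm $S=\sum_jd_{a-j,b-j}\Phi_{a-j,b-j}$ of $\Lambda$ on $\cE_{a,b}$, which is also its squared norm on $\cE_{b,a}$, satisfies $S\lesssim k^{2\gamma}\Phi(k)/t$. If the cut is balanced and $kt\ge1$, the terms with $j\le1/(4t)$ give the reverse bound. Both choices of $\tau$ below have $t\asymp k/r$, so that by \eqref{eq:beta}
\begin{equation}\label{eq:w}
\frac{\beta_kk^{2\gamma}}{Dt}\cdot\frac{\Phi(k)^2}{\Phi(2k)}\asymp vs^{-\gamma}\asymp w .
\end{equation}

(1) Take $\tau=k/(4r)$. By \eqref{eq:beta}, $\beta_L/\Phi(2L)\le\beta_k/\Phi(2k)$ for $L\le k$. Using \eqref{eq:T}, \eqref{eq:gutz} and multiplicativity,
\[
\sum_i\|T_{f\bar e_i}\|_2^2\lesssim\frac{\beta_k}{D\Phi(2k)}\int|\Lambda(f\circ U)|^2\sum_i|\Lambda(\bar e_i\circ U)|^2\,dU\lesssim\frac{\beta_k\Phi(k)S}{D\Phi(2k)}\lesssim w .
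\]

(2) Take $e^\tau=\beta_k/\beta_{k-1}$, so that $kt\ge1$ for $s\ge C$. The ratios $\beta_L/\beta_{L-1}$ increase, so $\beta_L\ge\beta_ke^{-(k-L)\tau}$. Choose unit vectors $f,e\in\cE_{a,b}$ with $|\Lambda f|^2=|\Lambda\bar e|^2=S$. By Cauchy--Schwarz and \eqref{eq:Phi},
\[
S^2=|\Lambda(f\bar e)|^2\le D\|T_{f\bar e}\|_2^2\sum_{L\le k}\frac{d_L\Phi_{L,L}}{\beta_L}\lesssim D\|T_{f\bar e}\|_2^2\,\frac{k^{2\gamma}\Phi(2k)}{t\beta_k}.
\]
Now \eqref{eq:w} gives $\|T_{f\bar e}\|_2^2\gtrsim w$. Since $f\bar e=\frac14\sum_{\zeta^4=1}\zeta|f+\zeta e|^2$ and $\|f+\zeta e\|_2\le2$, one of the four functions $f+\zeta e$ has the required property after normalization.
\end{proof}

\noindent{\bf Positive measures.} For an integer $\ell\ge1$, let $J_\ell(x,y)$ be the Jackson kernel: the multiple of $\big(\sin(\ell\theta/2)/\sin(\theta/2)\big)^{8N}$ with $\int J_\ell(x,y)\,dy=1$. Then
\begin{equation}\label{eq:J}
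J_\ell(\cdot,y)\in\cE_{4N\ell},\qquad 0\le J_\ell\lesssim\ell^n(1+\ell\theta)^{-8N}.
\end{equation}
The following doubling inequality, in the spirit of Wiener's argument for positive Fourier coefficients, will detect entanglement that the partial transpose misses.

\begin{lemma}\label{lem:doubling}
For every finite positive measure $\nu$ on $X$ and $k\ge8N$, we have $\sum_{L\le k}\|\nu_L\|_2^2\lesssim\sum_{L\le k/2}\|\nu_L\|_2^2$.
\end{lemma}
\begin{proof}
Convolution with $J_\ell$ multiplies $\cH_L$ by $\int J_\ell\,\phi_L(\cos\theta)\,dy\in[-1,1]$. Bernstein's inequality gives $\phi_L(\cos\theta)\ge1-L\theta$. So this multiplier is at least $\frac12$ for all $L\le k$ if $\ell=\lceil Ck\rceil$. For $\ell'=\lfloor k/(8N)\rfloor$ the multiplier vanishes when $L>k/2$. It therefore suffices to prove $\|J_\ell*\nu\|_2\lesssim\|J_{\ell'}*\nu\|_2$.

The kernel $\Psi=k^n(1+k\theta)^{-8N}$ has bounded integral. Pointwise, $J_\ell\lesssim\Psi\lesssim\Psi*J_{\ell'}$, because $J_{\ell'}$ has mass $\gtrsim1$ on $\{\theta\le1/k\}$. As $\nu\ge0$, Young's inequality concludes the proof.
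\end{proof}

\section{Gaussian estimates}\label{sec:gauss}

Besides Gaussian concentration and the Sudakov--Fernique inequality, we use three standard facts. First, a locally Lipschitz function $F(G)$ satisfies \cite{P}
\begin{equation}\label{eq:pisier}
\|F-\E F\|_{L^p}\lesssim\sqrt p\,\big\||\nabla F|\big\|_{L^p}\qquad(p\ge2).
\end{equation}
Second, a polynomial $F$ of degree two in Gaussian variables is hypercontractive: $\|F\|_{L^p}\le p\|F\|_{L^2}$ for $p\ge2$. If $F$ is centered, its negative part has mean $\E F_-=\frac12\E|F|\gtrsim\|F\|_{L^2}$. The Paley--Zygmund inequality then gives an absolute constant $c_0\in(0,1)$ with
\begin{equation}\label{eq:PZ}
\P\big(F\le-c_0\|F\|_{L^2}\big)\ge c_0 .
\end{equation}
Third, if $G'$ is an independent copy of $G$ and $G_t=tG+\sqrt{1-t^2}\,G'$, then
\begin{equation}\label{eq:cov}
\operatorname{Cov}(F_1(G),F_2(G))=\tfrac12\int_0^1\E\,\nabla F_1(G)\cdot\nabla F_2(G_t)\,dt .
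\end{equation}

The next lemma shows that the rotated copies of a test function are nearly independent. It is a quantitative instance of the contraction criterion for Wiener chaos \cite{NR}.

\begin{lemma}\label{lem:rot}
Let $q\in\cE_k$ be real with $\|q_L\|_2^2\le d_L$ for all $L$, as is the case when $\|q\|_1\le1$. Let $\sigma=\|T_q\|_2$ and let $\psi$ be $1$-Lipschitz. Then
\[
\Var\int_{U(N)}\psi(\ip\xi{q\circ U})\,dU\lesssim Mr^{-1/2}\big(\sigma\sqrt{\beta_k}+\sigma^2\big).
\]
If $\sigma^2\gtrsim w$, the right-hand side is $\lesssim M\sigma^2r^{-1/4}$.
\end{lemma}
\begin{proof}
Write $T_U=T_{q\circ U}$, the conjugate of $T_q$ by $U^{\otimes r}$. The gradient of $\ip\xi{q\circ U}$ is $2T_UG$. The variable $\Tr(G^*T_UT_VG_t)$ has mean $tM\Tr(T_UT_V)$ and variance $M\|T_UT_V\|_2^2$. By \eqref{eq:cov}, the covariance of the integrands at $U$ and $V$ is therefore $\lesssim M(|\Tr T_UT_V|+\|T_UT_V\|_2)$. Schur's lemma on $\Sym_r$ and the orthogonality relations on the spaces $\cH_L$ give
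\[
\iint\|T_UT_V\|_2^2=\frac{\sigma^4}D,\qquad\iint|\Tr T_UT_V|^2=\sum_{L\le k}\frac1{d_L}\Big(\frac{\beta_L\|q_L\|_2^2}D\Big)^2\le\frac{\sigma^2\beta_k}D .
\]
It remains to note that $D\ge r$ and $\beta_k\le w\sqrt r$.
\end{proof}

\section{Multiscale localization and separability}\label{sec:sep}

By Lemma \ref{lem:dual} and \eqref{eq:xi}, the marginal $\rho_k$ is separable as soon as $Z\le M$, where
\[
Z=\sup\{|\ip\xi q|:q\in\cE_k\text{ real},\ \|q\|_1\le1\}.
\]
The obvious bound $Z\le\|\xi\|_\infty$ would lead to the condition $M\gtrsim v\log r$. The following proposition removes the logarithm and proves Theorem \ref{thm:large}(1).

\begin{proposition}\label{prop:Z}
If $s\ge1$ and $M\ge w\log r$, then w.h.p.\ $Z\lesssim\sqrt{M(v+w\log r)}$.
\end{proposition}
\begin{proof}
Let $j_*=\lfloor\log_2s\rfloor$. For $0\le j\le j_*$ put
\[
\ell_j=\lceil2^{-j}k\rceil,\qquad K_j=k+4N\sum_{i=j}^{j_*}\ell_i,\qquad\omega_j(x,y)=\Big(1+\frac{\ell_j\theta(x,y)}{(j+1)^2}\Big)^{2N},
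\]
and put $K_{j_*+1}=k$. Note that $r/k\le K_j-k\asymp2^{-j}k$ for $j\le j_*$. Let $\mathcal K_j(y)$ be the set of real $q\in\cE_{K_j}$ with $\int|q|\,\omega_j(\cdot,y)\le1$, and define
\[
Z_j(y)=\sup_{q\in\mathcal K_j(y)}|\ip\xi q|,\qquad z_j=\E Z_j(y),\qquad\sigma_j^2=2^{-j\gamma}v .
\]
The law of $Z_j(y)$ does not depend on $y$. Every $q\in\mathcal K_j(y)$ has $\|q\|_\infty\le\dim\cE_{K_j}\lesssim k^n$. With \eqref{eq:edge}, and writing $\omega_j$ for $\omega_j(\cdot,y)$, we get
\begin{equation}\label{eq:Kj}
\|T_q\|_2\lesssim\sigma_j,\qquad\int q^2\omega_j\lesssim k^n,\qquad k^n\int\omega_j^{-1}\lesssim\big(2^j(j+1)^2\big)^n\le s^{3n}.
\end{equation}
In particular, Cauchy--Schwarz gives $z_0^2\lesssim k^n\,\E\int\xi^2/\omega_0\lesssim Mv$.

\smallskip\noindent\emph{Step 1: concentration at each scale.} We show that
\begin{equation}\label{eq:conc}
\|Z_j(y)-z_j\|_{L^p}\lesssim\sigma_j\sqrt{pM}\qquad(2\le p\le\log r).
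\end{equation}
Let $\Sigma=\sup_{q\in\mathcal K_j(y)}\|T_qG\|_2$. We have
\[
\|T_qG\|_2^2=M\|T_q\|_2^2+\iint q(x)q(x')\Tr\big((W-MI)\Delta_x\Delta_{x'}\big)\,dx\,dx' ,
\]
and the trace in the integral has second moment at most $Mv^2$. Cauchy--Schwarz with the weight $\omega_j\otimes\omega_j$, together with \eqref{eq:Kj}, gives
\[
\E\Sigma^2\lesssim M\sigma_j^2+\sqrt M\,vs^{3n}\lesssim M\sigma_j^2 .
\]
The last step uses $\sigma_j^2\ge vs^{-\gamma}$ and $M\ge w\ge e^{s/2}s^{-1/2}$. Since $\Sigma$ is $C\sigma_j$-Lipschitz in $G$ and $p\le M$, inequality \eqref{eq:pisier} gives $\|\Sigma\|_{L^p}\lesssim\sigma_j\sqrt M$. As $|\nabla Z_j(y)|\le2\Sigma$, a second application gives \eqref{eq:conc}.

\smallskip\noindent\emph{Step 2: passing from one scale to the next.} Let $A_j=J_{\ell_j}\omega_j$. Convexity gives $\omega_j\le1+(j+1)^{-2}(1+\ell_j\theta)^{2N}$. Hence, by \eqref{eq:J},
\[
\int A_j(x,y)\,dy\le1+\frac C{(j+1)^2},\qquad A_j\lesssim\ell_j^n,\qquad\int(A_j\omega_j)^2(x,y)\,dy\lesssim\ell_j^n .
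\]
A real $q\in\cE_{K_{j+1}}$ is the average over $y$ of the functions $qJ_{\ell_j}(\cdot,y)\in\cE_{K_j}$. Therefore
\begin{equation}\label{eq:loc}
|\ip\xi q|\le\int|q(x)|\int A_j(x,y)Z_j(y)\,dy\,dx .
\end{equation}
Let $j<j_*$ and $o\in X$. The triangle inequality gives $\omega_{j+1}(y,o)\le\omega_j(x,y)\,\omega_{j+1}(x,o)$. Insert $Z_j\le z_j+|Z_j-z_j|$ in \eqref{eq:loc} and apply Cauchy--Schwarz in $y$ to obtain
\[
Z_{j+1}(o)\le\Big(1+\frac C{(j+1)^2}\Big)z_j+C\Big(\ell_j^n\int\frac{|Z_j(y)-z_j|^2}{\omega_{j+1}(y,o)^2}\,dy\Big)^{1/2}.
\]
Taking expectations and using \eqref{eq:conc} with $p=2$,
\[
z_{j+1}\le\Big(1+\frac C{(j+1)^2}\Big)z_j+C(j+1)^n2^{-j\gamma/2}\sqrt{Mv}.
\]
The product of the first factors converges, and the last terms are summable. Hence $z_{j_*}\lesssim\sqrt{Mv}$.

\smallskip\noindent\emph{Step 3: the last scale.} Let $p=\log r$. The norm of $A_{j_*}(x,\cdot)$ in $L^{p/(p-1)}(X)$ is $\lesssim\ell_{j_*}^{n/p}\lesssim1$. By \eqref{eq:loc} and H\"older's inequality,
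\[
Z\lesssim z_{j_*}+\Big(\int|Z_{j_*}(y)-z_{j_*}|^p\,dy\Big)^{1/p}.
\]
We have $\sigma_{j_*}^2\asymp w$. By \eqref{eq:conc} and Markov's inequality, the last term is $\lesssim\sqrt{Mw\log r}$ with probability at least $1-e^{-p}$.
\end{proof}

\section{Partial transposition and entanglement of large marginals}\label{sec:ppt}

\begin{proof}[Proof of Theorem \ref{thm:large}(4)]
Let $q=|f|^2$ be given by Lemma \ref{lem:prod}(2), so that $\int q=1$ and $\sigma^2:=\|T_q\|_2^2\gtrsim w$. If $s_0$ is large, then $m_0=\lfloor c_0^2\sigma^2/4\rfloor$ is at least $1$ and $m_0\gtrsim w$. Split the columns of $G$ into $h=\lceil M/m_0\rceil$ blocks of sizes $m_i\le m_0$.

By \eqref{eq:PZ}, with probability at least $c_0$ the $i$-th block contributes at most $m_i-c_0\sigma\sqrt{m_i}\le-\frac12c_0\sigma\sqrt{m_i}$ to $\Tr(WT_q)$. The blocks are independent and $\sum\sqrt{m_i}\ge\sqrt M$. Hence, if $M\le cw\log r$ with $c$ small,
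\[
\E\big(M+\ip\xi q\big)_-\ge\tfrac12c_0^{h+1}\sigma\sqrt M\gtrsim r^{-1/10}\sigma\sqrt M .
\]
By Lemma \ref{lem:rot} and Chebyshev's inequality, $\int(M+\ip\xi{q\circ U})_-\,dU>0$ w.h.p. Thus $\Tr(WT_{|f\circ U|^2})<0$ for some $U$, and Lemma \ref{lem:dual} applies.
\end{proof}

If $v\le w\log r$, parts (2) and (3) follow from parts (4) and (1) after adjusting the constants. For the rest of the section we therefore assume $v>w\log r$. Then $\log r\lesssim s^\gamma$, and in particular $s\to\infty$.

\begin{proof}[Proof of Theorem \ref{thm:large}(2)]
By \eqref{eq:PZ}, $\E|\xi(x)|\gtrsim\sqrt{Mv}$. Apply Lemma \ref{lem:rot} to the reproducing kernel of $\cE_k$ at a point, with $\psi=|\cdot|$. It shows that w.h.p.\ $\|\xi\|_2\ge\|\xi\|_1\gtrsim\sqrt{Mv}$. On the other hand, by \eqref{eq:beta}, the function $\xi'=\sum_{L\le k/2}\xi_L$ satisfies
\[
\E\|\xi'\|_2^2\lesssim M\beta_ke^{-s/4}s^{N-1}=o(Mv).
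\]
If $\rho_k$ is separable, then $M+\xi$ is the projection to $\cE_k$ of a positive measure, and Lemma \ref{lem:doubling} gives $\|M+\xi\|_2\lesssim\|M+\xi'\|_2$. Outside an event of vanishing probability this forces $\sqrt{Mv}\lesssim M$, which fails for $M\le2cv$ and small $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}(3)]
Fix a cut, and let $Y$ be the compression to $\cE_{a,b}$ of multiplication by $\xi$. By Lemma \ref{lem:dual} it suffices to show $\|Y\|\le M$. Write $\xi=\sum_m\xi^{(m)}$ and $Y=\sum_mY_m$ according to the columns of $G$. The $Y_m$ are independent, centered and Hermitian, of size $d\le r^C$. The matrix Rosenthal inequality \cite[Theorem A.1]{CGT}, after symmetrization, states that for $p\ge\max(2,\log d)$
\[
(\E\|Y\|^p)^{1/p}\lesssim\sqrt p\,\|\E Y^2\|^{1/2}+p\Big(\sum_m\E\|Y_m\|^p\Big)^{1/p}.
\]
Take an even $p\asymp\log r$ with $p\ge\max(4,\log d,2\log r)$.

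By \eqref{eq:xi} and Lemma \ref{lem:prod}(1), $\|\E Y^2\|\lesssim Mw$. If $(f_i)$ is an orthonormal eigenbasis of $Y_m$, the eigenvalues are $\int\xi^{(m)}|f_i|^2$, and $\sum_i|f_i|^2=d$ pointwise. Jensen's inequality and hypercontractivity give $\E\|Y_m\|^p\le d\,\E\,\xi^{(m)}(x)^p\le d(p\sqrt v)^p$. Hence
\[
(\E\|Y\|^p)^{1/p}\lesssim\sqrt{pMw}+p^2M^{1/4}\sqrt v\lesssim\sqrt{pMw},
\]
because $p\lesssim s^\gamma$, $v\asymp ws^\gamma$ and $M\ge e^{s/2}s^{-1/2}$. For $M\ge Cw\log r$, Markov's inequality gives $\P(\|Y\|>M)\le e^{-p}\le r^{-2}$. A union bound over the cuts ends the proof.
\end{proof}

\section{Small marginals and holes in the Husimi function}\label{sec:small}

In this section $1/\log r\le s\le s_1$ with $s_1$ small, and $R=\log(1/s)$. Let $Q(x)=\ip{x^r}{Wx^r}\ge0$ be the Husimi function of $W$, so that $\Tr(WT_q)=\int Q\tilde q$ for $q\in\cE_k$.

\smallskip\noindent{\bf Regularity of test functions.} Choose a basis $(\mathsf X_i)$ of the Lie algebra of $U(N)$ with eigenvalues in $\{0,\pm\mathrm i\}$. For $u\in\mathbb R^{N^2}$ write $u\cdot x=\exp(\sum u_i\mathsf X_i)x$. Along each flow $e^{t\mathsf X_i}$, a function $q\in\cE_k$ is a trigonometric polynomial of degree at most $2k$. By Bernstein's inequality, differentiation along this flow is an operator on $\cE_k$ of $L^1$ norm at most $2k$. If $q^{[m]}(x,u)$ is the term of degree $m$ in the Taylor series of $u\mapsto q(u\cdot x)$, it follows that
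\begin{equation}\label{eq:taylor}
\int\sup_{|u|\le\delta}|q^{[m]}(x,u)|\,dx\le\frac{(Ck\delta)^m}{m!}\|q\|_1 .
\end{equation}
Hence $\osc_\delta q(x):=\sup_{\theta(x,y)\le\delta}|q(y)-q(x)|$ satisfies
\begin{equation}\label{eq:osc}
\|\osc_\delta q\|_1\le(e^{Ck\delta}-1)\|q\|_1 .
\end{equation}
The kernel of $\cB$ is a probability density bounded by $De^{-r\theta^2/4}$. Integrating \eqref{eq:osc} against it gives $\|(I-\cB)q\|_1\lesssim\sqrt s\,\|q\|_1$. Therefore
\begin{equation}\label{eq:neumann}
\tilde q=\sum_{m\ge0}(I-\cB)^mq,\qquad\|\tilde q-q\|_1\lesssim\sqrt s\,\|q\|_1 .
\end{equation}
We also need a version on $X$ of the Logvinenko--Sereda theorem, with the exponential dependence found by Kovrijkine \cite{K} in Euclidean space.

\begin{lemma}\label{lem:LS}
There is $c_1>0$ such that, if $1/k\le\delta\le c_1$ and $|F\cap B(x,\delta)|\le c_1\delta^n$ for all $x$, then $\int_{X\setminus F}|q|\ge e^{-Ck\delta}\|q\|_1$ for all real $q\in\cE_k$.
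\end{lemma}
\begin{proof}
Let $u$ be uniform in the centered ball of radius $c\delta$. The map $u\mapsto u\cdot x$ is a submersion near $0$, so $u\cdot x$ lies in $B(x,\delta)$ and has density $\lesssim\delta^{-n}$. For small $c_1$ it avoids $F$ with probability at least $\frac12$.

The Remez inequality of \cite{BG} states that the supremum over a ball of a polynomial of degree $m$ is at most $C_1^m$ times its supremum over any subset of relative measure $\frac14$. Apply it to the Taylor polynomial of degree $m$ of $u\mapsto q(u\cdot x)$, and let $\epsilon(x)$ be the supremum of the remainder on the ball. We get
\[
|q(x)|\le4C_1^m\Big(\E_u\big[(|q|1_{X\setminus F})(u\cdot x)\big]+\epsilon(x)\Big).
\]
For $m=\lceil C'k\delta\rceil$ with $C'$ large, \eqref{eq:taylor} gives $4C_1^m\int\epsilon\le\frac12\|q\|_1$. Integration in $x$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}, separability]
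The mean of $Q$ over a set $F$ is $\Tr(WT)$, where $T\ge0$, $\Tr T=1$ and $\|T\|\le1/(D|F|)$. By convexity of $t\mapsto-\log(1-ut)$, we have $\E e^{u\Tr WT}\le(1-u/(D|F|))^{-MD|F|}$ for all real $u<D|F|$. So the probability that this mean is below $\lambda M$ (for $\lambda<1$), or above $\lambda M$ (for $\lambda>1$), is at most
\begin{equation}\label{eq:chernoff}
(\lambda e^{1-\lambda})^{MD|F|}.
\end{equation}
Assume $M\ge CM_0$, that is, $Ms^{1-N}R^{2N-1}\ge C\log r$.

First partition $X$ into cells of diameter at most $1/k$ and measure $\asymp k^{-n}$. By \eqref{eq:chernoff}, the mean of $Q$ on every cell is at most $s^{-1/8}M$, except with probability $r^N\exp(-cMs^{1-N}s^{-1/8})=o(1)$. On this event, \eqref{eq:osc} applied to $\tilde q-q$ and \eqref{eq:neumann} give
\begin{equation}\label{eq:up}
\int Q|\tilde q-q|\lesssim s^{3/8}M\|q\|_1\qquad(q\in\cE_k).
\end{equation}

Next partition $X$ into cells of diameter at most $r^{-1/2}$ and measure $\asymp1/D$. Let $F$ be the union of the cells on which the mean of $Q$ is below $s^{1/8}M$. Put $\delta=c_2R/k$, with $c_2$ so small that the factor in Lemma \ref{lem:LS} is at least $s^{1/8}$. There is a family of at most $r^N$ balls of radius $2\delta$ such that every ball of radius $\delta$ lies in one of them. Each of them meets at most $CD\delta^n$ cells.

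If $F$ violates the hypothesis of Lemma \ref{lem:LS}, then some union of cells meeting one of these balls has measure at least $c_1\delta^n$ and mean below $s^{1/8}M$. By \eqref{eq:chernoff}, this has probability at most
\[
r^N2^{CD\delta^n}(es^{1/8})^{c_1MD\delta^n}\le r^Ne^{-cMRD\delta^n}=o(1),
\]
since $RD\delta^n\asymp s^{1-N}R^{2N-1}$. Otherwise, every nonnegative $q\in\cE_k$ satisfies
\[
\int Qq\ge s^{1/8}M\Big(\int_{X\setminus F}q-\|\osc_{1/\sqrt r}q\|_1\Big)\ge s^{1/8}\big(s^{1/8}-C\sqrt s\big)M\|q\|_1 .
\]
For small $s_1$ this exceeds the bound in \eqref{eq:up}. Hence $\int Q\tilde q\ge0$, and $\rho_k$ is separable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}, failure of PPT]
We build a square that vanishes at one point and is concentrated near it. Let $o=(1,0,\dots,0)$, $\delta=AR/k$ and $\nu=r\delta^2=A^2R^2/s$. The large constant $A$ is fixed first, and $s_1$ afterwards. Let $\mathsf C$ be the Chebyshev polynomial of degree $\lfloor k/4\rfloor$, let $\ell=\lfloor1/\delta\rfloor$, and put
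\[
\chi(x)=\mathsf C\big(1+\cos\theta(x,o)-\cos\delta\big)\frac{J_\ell(x,o)}{J_\ell(o,o)},\qquad f=\re(x_1\bar x_2)\,\chi,\qquad q=\frac{f^2}{\|f\|_2^2}.
\]
Then $f\in\cE_{\lfloor k/2\rfloor}$. If $\rho_k$ is PPT, then $\Tr(WT_{q\circ U})\ge0$ for all $U$; for odd $k$, write $f^2=\sum_i|\bar x_if|^2$.

We have $|\chi|\le\chi(o)$ everywhere and $\chi\gtrsim e^{ck\delta}$ on $B(o,\delta/2)$. Outside $B(o,\delta)$ the Chebyshev factor is bounded by $1$, so the integral of $f^2$ there is $\lesssim\delta^{2N}$. It follows that $e^{ck\delta}\delta^{2N}\lesssim\|f\|_2^2\lesssim\chi(o)^2\delta^{2N}$. For large $A$, the mass of $q$ outside $B(o,\delta)$ is thus $\lesssim s^{4N}$.

\smallskip\noindent\emph{A negative direction.} Let $|j\rangle$ be the state with $r-j$ bosons in the first mode and $j$ in the second. For $x$ proportional to $(1,\zeta,0,\dots,0)$, the identity $D\ip{x^r}{T_qx^r}=q(x)$ reads
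\[
D\sum_{i,j}\sqrt{\tbinom ri\tbinom rj}\,\bar\zeta^i\zeta^j\langle i|T_q|j\rangle=\frac{\chi(o)^2}{\|f\|_2^2}(\re\zeta)^2+O(|\zeta|^4)\qquad(\zeta\to0).
\]
Thus $\langle0|T_q|0\rangle=0$ and $\langle0|T_q|2\rangle\gtrsim\nu^{-N}$. Also $\|T_q\|_1\le\|\tilde q\|_1\le2$. The determinant of this $2\times2$ block shows that some unit vector $\psi$ in the span of $|0\rangle$ and $|2\rangle$ has $\ip\psi{T_q\psi}\le-c\nu^{-2N}\le-s^{3N}$.

\smallskip\noindent\emph{Approximation by low rank.} Let $\Pi$ project onto the states with at most $4\nu$ bosons outside the first mode. Its rank is $d\asymp\nu^{N-1}$. For $x\in B(o,2\delta)$, the number of such bosons in $x^r$ is binomial with mean at most $\nu$, so $\|(I-\Pi)x^r\|^2\le e^{-\nu}$.

In \eqref{eq:neumann}, the terms with $m\ge8N$ have total $L^1$ norm $\lesssim s^{4N}$. The kernel of $\cB$ has mass $\lesssim e^{-c\nu}$ at distances above $\delta/(8N)$. Hence $|\tilde q|$ has mass $\lesssim s^{4N}$ outside $B(o,2\delta)$, and $\|T_q-\Pi T_q\Pi\|_1\lesssim s^{4N}$.

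\smallskip\noindent\emph{The rare event.} Consider the event that $\|\Pi g_m-\psi\|\le s^{4N}$ for all $m\le M$. Its probability is at least
\[
\big(e^{-4}s^{8Nd}/d!\big)^M\ge e^{-CMRd}\ge r^{-1/10}
\]
when $M\le cM_0$, because $Rd\asymp s^{1-N}R^{2N-1}$. Conditionally on this event, $\Tr(WT_q)$ has mean at most $-M(s^{3N}-Cs^{4N})$. Therefore $\E(M+\ip\xi q)_-\gtrsim Ms^{3N}r^{-1/10}$.

Here $\beta_k\lesssim1$ and $\|T_q\|_2\le2$, so Lemma \ref{lem:rot} bounds the variance of $\int(M+\ip\xi{q\circ U})_-\,dU$ by $CMr^{-1/2}$. Since $s\ge1/\log r$, this integral is positive w.h.p., and $\rho_k$ is not PPT.
\end{proof}

\section{Sharp thresholds for the whole state}\label{sec:whole}

We prove Theorem \ref{thm:whole}. Here $k=s=r$, and Stirling's formula gives
\[
v\asymp4^rr^{N-5/2},\qquad w\asymp4^r/r\asymp\binom r{\lfloor r/2\rfloor}^2 .
\]
By Theorem \ref{thm:large}(4) we may assume $M\ge2^r$.

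Let $H$ be a standard Gaussian vector in the space of Hermitian operators on $\Sym_r$. Bentkus' theorem \cite{Be} concerns normalized sums of $M$ independent copies of a centered vector $Y\in\mathbb R^d$ with identity covariance. It bounds the error of the Gaussian approximation on convex sets by $Cd^{1/4}\E|Y|^3/\sqrt M$. For $Y=g_1g_1^*-I$ this error is at most $r^C/\sqrt M=o(1)$. The inequalities of Lemma \ref{lem:dual} define convex sets, so we may replace $W$ by $MI+\sqrt M\,H$ in them.

\smallskip\noindent{\bf Separability.} The condition becomes $\Xi(H)\le\sqrt M$, where
\[
\Xi(H)=\sup\Big\{-\Tr(HT_q):q\in\cE_r,\ q\ge0,\ \int q=1\Big\}.
\]
By Theorem \ref{thm:large}, the median of $\Xi$ is $\asymp\sqrt v$. By \eqref{eq:edge} with $m=1$, the function $\Xi$ is $C\sqrt w$-Lipschitz, and $w=o(v)$. Gaussian concentration proves part (1), with $M_{\rm sep}$ the square of the median.

\smallskip\noindent{\bf A Gaussian field on flags.} Let $\mathsf F$ be the manifold of pairs $z=(x,y)$ of orthogonal points of $X$, with its invariant probability measure and the Riemannian metric induced from $X\times X$. Its real dimension is $4\gamma$. Functions on $\mathsf F$ are understood as functions of orthonormal pairs that transform by a character under phases.

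Let $\cF_{a,b}$ be the space of functions $z\mapsto f(x,y)$ with $f\in\cE_{a,b}$, normed by $\|h\|^2=d_{a,b}\int_{\mathsf F}|h|^2$. Restriction to $\mathsf F$ kills $\cE_{a-1,b-1}$. By Schur's lemma and \eqref{eq:add}, the reproducing kernel of $\cF_{a,b}$ is
\[
K_{a,b}(z,z')=\ip{x'}x^a\ip y{y'}^b ,
\]
and restriction multiplies squared norms on $\cH_{a,b}$ by $d_{a,b}\sum_i\kappa_i^{a,b}$. When $a+b=r$, the Chu--Vandermonde identity shows that this factor equals $D\binom ra$. Since $K_{a,b}K_{b,a}=K_{r,r}$, the product theorem for reproducing kernels \cite{Ar} gives $\|h_1h_2\|\le\|h_1\|\|h_2\|$ for $h_1\in\cF_{a,b}$ and $h_2\in\cF_{b,a}$.

For an operator $T$ on $\Sym_r$ put $\widehat T(z)=\ip{y^r}{Tx^r}$. The operators $|y^r\rangle\langle x^r|$ have Gram kernel $K_{r,r}$. Hence $T\mapsto\widehat T$ maps $\{T_q:q\in\cH_r\}$ isometrically onto $\cF_{r,r}$ and vanishes on the orthogonal complement. Write $H=(G'+G'^*)/\sqrt2$, where $G'$ is a standard complex Gaussian $D\times D$ matrix. Then
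\begin{equation}\label{eq:Hhat}
\widehat H(x,y)=\big(\widehat{G'}(x,y)+\overline{\widehat{G'}(y,x)}\big)/\sqrt2 ,
\end{equation}
and $\widehat{G'}$ is a standard complex Gaussian vector of $\cF_{r,r}$.

\smallskip\noindent{\bf Below the PPT threshold.} Suppose $W=MI+\sqrt M\,H$ is PPT across a balanced cut $(a,b)$. We test a GHZ-type coherence, as in \cite{LSBM}. The projection of $x^a\otimes y^b$ to $\Sym_r$ has squared norm $1/\binom ra$. The $2\times2$ minor of the partial transpose on the vectors $x^a\otimes\bar y^b$ and $y^a\otimes\bar x^b$ therefore gives $|\widehat W(z)|\le\|W\|/\binom ra$. Since $\|W\|\sim M$ w.h.p., this implies
\[
\sqrt M\ge(1-o(1))\binom ra\sup|\widehat H| .
\]
In a fixed small ball of $\mathsf F$, choose $\gtrsim(r/\log r)^{2\gamma}$ points at mutual distance at least $\sqrt{(\log r)/r}$. By \eqref{eq:Hhat}, the values of $\re\widehat H$ at these points have variance $\frac12$ and correlations $o(1)$. The Sudakov--Fernique inequality and concentration give $\sup|\widehat H|\ge(1-o(1))\sqrt{2\gamma\log r}$ w.h.p. As $2\gamma=2N-3$, the state is w.h.p.\ not PPT for $M\le(1-\epsilon)M_{\rm PPT}$.

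\smallskip\noindent{\bf Above the PPT threshold.} We must show that $|\Tr(HT_{|f|^2})|\le\sqrt M$ for all cuts and all unit vectors $f\in\cE_{a,b}$. Write $H=H'+H''$, where $H'$ is the projection of $H$ onto $\{T_q:q\in\cH_r\}$.

Let $Y$ be the Gaussian operator on $\cE_{a,b}$ with $\ip e{Yf}=\Tr(H''T_{f\bar e})$. Only the degrees $L<r$ contribute to its covariance. For these degrees the first bound in \eqref{eq:beta} holds with an extra factor $C/r$, because $\beta_r/\beta_{r-1}\ge r$. The proof of Lemma \ref{lem:prod}(1) thus gives $\|\E Y^2\|\lesssim w/r$. The bound $\P(\|Y\|>u)\le2\dim(\cE_{a,b})\exp(-u^2/(2\|\E Y^2\|))$ of \cite{T} shows that w.h.p.\ $\|Y\|=o(\sqrt w)$ for all cuts. So $H''$ is negligible.

For $H'$, the description of the spaces $\cF_{a,b}$ gives
\[
|\Tr(H'T_{|f|^2})|\le\binom ra\Omega_a,\qquad\Omega_a=\sup\big\{|\ip{\widehat H}{h_1h_2}|:h_1\in\cF_{a,b},\ h_2\in\cF_{b,a},\ \|h_i\|=1\big\}.
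\]
Cuts with $\min(a,b)<r/4$ are negligible, since $\Omega_a\le\|H\|_2\le2D$ w.h.p.\ and $\binom ra\le e^{-cr}\sqrt w$. It remains to prove that, for each fixed $\epsilon'>0$, w.h.p.
\begin{equation}\label{eq:goal}
\Omega_a\le(1+\epsilon')\sqrt{2\gamma\log r}\qquad\text{for all }r/4\le a\le3r/4 .
\end{equation}
As for random Toeplitz matrices \cite{SV}, the norm is governed by the largest local peak of the field.

In this range of $a$, the three spaces have dimension $\asymp r^{2\gamma}$, and their kernels are bounded by $\exp(-cr\operatorname{dist}(z,z')^2)$. Fix a large $R$. For $h$ in one of these spaces, of dimension $d$ and with kernel $K$, put
\[
h^\sharp(z)=d\int_{\operatorname{dist}(z,z')>\sqrt{R/r}}|K(z,z')||h(z')|\,dz' .
\]
By Schur's test, $\|h^\sharp\|\le\eta\|h\|$ and $\sup h^\sharp\le\eta\sup|h|$, where $\eta\to0$ as $R\to\infty$, uniformly in $r$ and $a$. Let $\Theta$ be the supremum of $\|1_B\widehat H\|$ over balls $B$ of radius $R/\sqrt r$. The reproducing formula gives $\sup|\widehat H|\le\Theta+\eta\sup|\widehat H|$, so $\sup|\widehat H|\le2\Theta$.

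Given such a ball $B$, let $B^+$ be the concentric ball of radius $(R+\sqrt R)/\sqrt r$. Let $h_i'$ be the projection of $1_{B^+}h_i$ to the space containing $h_i$. On $B$ we have $|h_i-h_i'|\le h_i^\sharp$, and moreover $\|h_1'h_2'\|\le\|1_{B^+}h_1\|\|1_{B^+}h_2\|$. Hence
\[
d_r\int_B|\widehat Hh_1h_2|\le\Theta\|1_{B^+}h_1\|\|1_{B^+}h_2\|+2\Theta\,d_r\int_B\big(h_1^\sharp|h_2|+|h_1|h_2^\sharp+h_1^\sharp h_2^\sharp\big).
\]
Integrate over the center of $B$, divide by $|B|$ and use Cauchy--Schwarz. This gives
\[
\Omega_a\le\big(|B^+|/|B|+C\eta\big)\Theta .
\]
As $r\to\infty$, the ratio $|B^+|/|B|$ tends to $(1+R^{-1/2})^{4\gamma}$. So the factor in front of $\Theta$ is as close to $1$ as we wish.

Finally we bound $\Theta$. Let $\phi$ have norm one and be supported in a ball $B$ of radius $2R/\sqrt r$, and put $\phi^*(x,y)=\overline{\phi(y,x)}$. The supports of $\phi$ and $\phi^*$ are disjoint. By \eqref{eq:Hhat}, the variable $\re\ip\phi{\widehat H}=\re\ip{\phi+\phi^*}{\widehat{G'}}/\sqrt2$ has variance at most $\frac12$. Also $\E\|1_B\widehat H\|^2=d_r|B|\le C_R^2$, where $C_R$ depends only on $N$ and $R$. Gaussian concentration gives
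\[
\P\big(\|1_B\widehat H\|>C_R+u\big)\le e^{-u^2}.
\]
Every ball of radius $R/\sqrt r$ lies in one of $O(r^{2\gamma})$ such balls. Thus $\Theta\le(1+o(1))\sqrt{2\gamma\log r}$ w.h.p. This proves \eqref{eq:goal} and Theorem \ref{thm:whole}.\qed

\section{Proof of the main result}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to find two values of $k$ of the stated order, such that $\rho_k$ is w.h.p.\ separable for the first and w.h.p.\ entangled for the second. The second is not needed if it exceeds $r$. We specify $s$ instead of $k$; rounding changes it by a factor $1+o(1)$.

Suppose $\mu\le1$, and define $s_\mu$ by $s_\mu^{N-1}=\mu\log^{2N-1}(2/\mu)$. Then $\mu\lesssim s_\mu^{N-1}\lesssim\sqrt\mu$, and $s_\mu\log r\to\infty$ because $\mu\ge1/\log r$. Take $s=\lambda s_\mu$ with $\lambda$ constant. For small $\lambda$ we have $s\le s_1$ and $\log(1/s)\gtrsim\log(2/\mu)$. Hence $M_0\lesssim\lambda^{N-1}M$, and Theorem \ref{thm:small} gives separability. For large $\lambda$ and $s\le s_1$ we have $\log(1/s)\lesssim\log(2/\mu)$. Hence $M_0\gtrsim\lambda^{N-1}M$, and the same theorem gives entanglement. If instead $\lambda s_\mu>s_1$, then $s_\mu\asymp1$, and Theorem \ref{thm:large}(4) with $s$ a large constant gives $k_*\lesssim\sqrt r$.

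Suppose $\mu\ge1$. By Lemma \ref{lem:beta}, for $s\ge s_0$ we have $e^{cs}\log r\le w\log r$ and $v+w\log r\le e^{Cs}\log r$. Take $s=\lambda\log(2\mu)$. For large $\lambda$, Theorem \ref{thm:large} gives entanglement, provided $s\le r$. For small $\lambda$ it gives separability at $\min(s,r)$, provided $s\ge s_0$. If $s<s_0$, then $\mu$ is bounded, and Theorem \ref{thm:small} with $s$ a small constant gives $k_*\gtrsim\sqrt r$.

For the last two assertions, note that for $s\ge s_0$
\[
\log(v+w\log r)=\log\beta_k+O(\log s+\log\log r).
\]
When $\sqrt r\ll k\ll r$, the product formula gives $\log\beta_k\sim k^2/r$. When $k/r\to x\in(0,1)$, Stirling's formula gives $r^{-1}\log\beta_k\to(1+x)\log(1+x)+(1-x)\log(1-x)$, which increases strictly from $0$ to $\log4$. Now apply Theorem \ref{thm:large}(1) and (2) with $k$ equal to $1-\epsilon$ and $1+\epsilon$ times the claimed value.
\end{proof}

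\section{Conclusion}\label{sec:concl}

For a fixed number of modes, the marginals of a random pure bosonic state are exactly separable up to $r^{1/2-o(1)}$ particles. Making a fixed fraction of the particles separable takes an exponentially large environment. At that scale, positivity of all partial transposes is reached well before separability, and the entanglement in between is certified, up to a constant factor in $M$, by the doubling inequality of Lemma \ref{lem:doubling}.

Several questions remain. We have proved that $M_{\rm sep}$ is a sharp threshold and found its order, but not that $M_{\rm sep}/(4^rr^{N-5/2})$ converges. The leading constant of $k_*$ for pure states is also open. All our constants depend on $N$, so the crossover to the regime of \cite{DNT}, where $r$ is fixed and $N$ grows, is not covered. Finally, one may ask the same questions for fermions, with mixtures of Slater determinants in place of separable states and a Grassmannian in place of $X$.

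\begin{thebibliography}{99}
\bibitem{Ar} N. Aronszajn, \emph{Theory of reproducing kernels}, Trans. Amer. Math. Soc. 68 (1950).
\bibitem{A} G. Aubrun, \emph{Partial transposition of random states and non-centered semicircular distributions}, Random Matrices Theory Appl. 1 (2012).
\bibitem{ASY} G. Aubrun, S. Szarek, D. Ye, \emph{Entanglement thresholds for random induced states}, Comm. Pure Appl. Math. 67 (2014).
\bibitem{Be} V. Bentkus, \emph{On the dependence of the Berry--Esseen bound on dimension}, J. Statist. Plann. Inference 113 (2003).
\bibitem{BBG} F. Bohnet-Waldraff, D. Braun, O. Giraud, \emph{Entanglement and the truncated moment problem}, Phys. Rev. A 96 (2017).
\bibitem{BGB} F. Bohnet-Waldraff, O. Giraud, D. Braun, \emph{Absolutely classical spin states}, arXiv:1611.06064.
\bibitem{BG} Yu. Brudnyi, M. Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR Izv. 7 (1973).
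\bibitem{CGT} R. Chen, A. Gittens, J. Tropp, \emph{The masked sample covariance estimator: an analysis using matrix concentration inequalities}, Inf. Inference 1 (2012).
\bibitem{CKMR} M. Christandl, R. K\"onig, G. Mitchison, R. Renner, \emph{One-and-a-half quantum de Finetti theorems}, Comm. Math. Phys. 273 (2007).
\bibitem{DNT} S. Dartois, I. Nechita, A. Tanasa, \emph{Entanglement criteria for the bosonic and fermionic induced ensembles}, arXiv:2111.05638.
\bibitem{DPS} A. Doherty, P. Parrilo, F. Spedalieri, \emph{Complete family of separability criteria}, Phys. Rev. A 69 (2004).
\bibitem{F} G. Folland, \emph{Spherical harmonic expansion of the Poisson--Szeg\H o kernel for the ball}, Proc. Amer. Math. Soc. 47 (1975).
\bibitem{GBB} O. Giraud, P. Braun, D. Braun, \emph{Classicality of spin states}, arXiv:0805.2592.
\bibitem{K} O. Kovrijkine, \emph{Some results related to the Logvinenko--Sereda theorem}, Proc. Amer. Math. Soc. 129 (2001).
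\bibitem{LDB} J. Louvet, F. Damanet, T. Bastin, \emph{Bound entanglement in symmetric random induced states}, arXiv:2510.23480.
\bibitem{LSBM} J. Louvet, E. Serrano-Ens\'astiga, T. Bastin, J. Martin, \emph{Nonequivalence between absolute separability and positive partial transposition in the symmetric subspace}, Phys. Rev. A 111 (2025).
\bibitem{NR} I. Nourdin, J. Rosi\'nski, \emph{Asymptotic independence of multiple Wiener--It\^o integrals and the resulting limit laws}, Ann. Probab. 42 (2014).
\bibitem{P} G. Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, Lecture Notes in Math. 1206, Springer, 1986.
\bibitem{SV} A. Sen, B. Vir\'ag, \emph{The top eigenvalue of the random Toeplitz matrix and the sine kernel}, Ann. Probab. 41 (2013).
\bibitem{Sz} G. Szeg\H o, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.
\bibitem{TG} G. T\'oth, O. G\"uhne, \emph{Entanglement and permutational symmetry}, Phys. Rev. Lett. 102 (2009).
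\bibitem{T} J. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. 12 (2012).
\bibitem{ZB} J. Zeiss, M. Berta, \emph{The power of PPT in quantum de Finetti theorems}, arXiv:2612.25029.
\end{thebibliography}

\end{document}
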